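\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\algnewcommand{\Parameters}[1]{\item[\textbf{Parameters:}]{#1}}
\algnewcommand{\Init}[1]{\item[\textbf{Initialize:}]{#1}}

\title{Non-stochastic Bandits With Rankings of Evolving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning where the agent never sees a loss, and only receives a noisy ranking of actions by their average loss so far. Liu et al.\ (2026) left open whether the bandit version of this problem admits sublinear regret at a constant noise level when the losses vary arbitrarily. We show that it does, and that the minimax regret against adaptive adversaries is $\widetilde\Theta(T^{6/7})$ for any fixed number $K\geq3$ of actions. With full information it is $\widetilde\Theta(T^{5/6})$. We also determine how these rates depend on the noise level. Our algorithms treat the rankings as evolving observations, in the sense of Bar-On and Mansour, and extend that approach to revisions that cannot be traced to any particular round.
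\end{abstract}

\section{Introduction}\label{sec:intro}
People often report a preference instead of a number, and the preference reflects their whole experience. A customer who ranks a few restaurants is comparing all the meals they have had at each. A platform that recommends restaurants is nevertheless judged by the quality of each new meal.

Such feedback loses its sensitivity over time. After $t$ visits, one more meal moves an average by $O(1/t)$, far less than the noise in a ranking. The individual losses can therefore never be recovered.

Liu et al.\ \citep{liu2026ranking} formalized this problem with adversarial losses and Plackett--Luce rankings of temperature $\tau$. In the bandit setting, they proved that the regret is linear for $\tau=O(1/\log T)$. For constant $\tau$ they obtained sublinear regret, but only when the loss sequence has small total variation. They left open whether this assumption can be removed. We remove it, and find the optimal rate.

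\paragraph{Time-average rankings}
There are $K\geq2$ actions and $T\geq2$ rounds. In round $t$ the adversary picks $\ell_t\in[-1,1]^K$, while the agent picks a point $x_t$ in the simplex $\Delta_K$ and suffers $x_t\cdot\ell_t$. The adversary is \emph{adaptive}: $\ell_t$ may depend on $x_1,\dots,x_{t-1}$ and on private randomness. Following the normalization of \citep{liu2026ranking}, action $K$ is a \emph{reference action} with $\ell_{t,K}=0$. We write
\[
\Reg(T)\triangleq\max_{a\in[K]}\sum_{t=1}^T\left(x_t\cdot\ell_t-\ell_{t,a}\right),\qquad R(T)\triangleq\E\left[\Reg(T)\right].
\]

The only feedback is a ranking. Items with scores $v_1,v_2,\dots$ are ranked from top to bottom, each position going to a remaining item $i$ with probability proportional to $e^{-v_i/\tau}$. The temperature $\tau>0$ is known.
\begin{itemize}
\item In the \emph{full-information setting}, the agent plays one action, so $x_t$ is a vertex $\e_{a_t}$. It sees a ranking of all actions with scores $L_t/t$, where $L_t=\sum_{s\leq t}\ell_s$.
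\item In the \emph{bandit setting}, the agent proposes a \emph{slate} of $m\geq2$ actions, with repetitions allowed, and $x_{t,i}$ is the fraction of the slate taken by $i$. It sees a ranking of these $m$ items. The score of a copy of $i$ is its average loss \emph{over the times it was proposed}:
\[
A_{t,i}\triangleq\frac{S_{t,i}}{N_{t,i}},\qquad S_{t,i}\triangleq\sum_{s\leq t}x_{s,i}\ell_{s,i},\qquad N_{t,i}\triangleq\sum_{s\leq t}x_{s,i}.
\]
\end{itemize}
We treat copies of an action as distinct items, since the agent can label them at random. Our bandit bounds depend on the temperature through
\[
V\triangleq(1+\tau)^2e^{1/\tau}.
\]

\paragraph{Evolving totals}
Our starting point is the work of Bar-On and Mansour \citep{baron2024evolving} on observations that are revised after the fact. Their agent acts on the latest estimate of the total loss. Its regret splits into the regret of an agent with accurate information and an \emph{observation drift}. An error in the total then costs, in each round that it lasts, only its size times the learning rate.

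This suits rankings, which say almost nothing about a single loss but keep correcting our estimate of a total. There is one obstacle. The bandit algorithm of \citep{baron2024evolving} is told which round each revision concerns, and divides the revision by the sampling probability of that round. A ranking only informs us about the sum $S_{t,i}$, which mixes rounds with very different sampling probabilities. We show that, with a log barrier, every revision can be charged to the current round instead.

\subsection{Contributions and outline}
In this summary $K$ and $m$ are fixed. Throughout, a tilde hides logarithmic factors, and hidden constants never depend on $\tau$ or $T$.

\paragraph{Full-information setting}
Section \ref{sec:ewa} gives an Exponential Weights variant with regret $\widetilde O\left(1/\tau+\min\{\tau T,\tau^{1/3}T^{5/6}\}\right)$. Previously, sublinear regret was known for constant $\tau$, and a nearly linear lower bound for $\tau=O(1/(T\log T))$ \citep{liu2026ranking}. Our bound shows that the latter threshold is correct up to logarithmic factors.

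\paragraph{Bandit setting}
Section \ref{sec:ftrl} contains our main result. A Follow-The-Regularized-Leader (FTRL) variant has regret $\widetilde O\left(V^{1/7}T^{6/7}\right)$ with high probability, with no assumption on the variation of the losses. We know of no earlier sublinear bound in this generality.

\paragraph{Lower bounds}
Section \ref{sec:lower} shows that both bounds, capped at $T$, are optimal up to logarithmic factors. This holds for $\tau\geq T^{-1/2}$ with full information, and for $\tau\geq1/\ln T$ and $K\geq3$ in the bandit setting. We also show that the reference action is a real assumption in the bandit setting. Without it, an adaptive adversary can force linear regret, while an oblivious one cannot.

\paragraph{Applications}
Section \ref{sec:apps} locates the critical temperature of the bandit problem at $1/\ln T$, including the constant, and derives a rate for learning equilibria from rankings.

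The longer proofs appear in the appendix.

\subsection{Additional related works}
The full-information algorithm of \citep{liu2026ranking} already estimates the average from a window of rankings and uses the stability of FTRL in the total loss. Section \ref{sec:ewa} follows the same plan. What is new for that setting is the dependence on $\tau$ and the matching lower bound. Maran et al.\ \citep{maran2024ranking} study noiseless rankings of empirical means, mainly with stochastic rewards. In dueling bandits \citep{yue2012dueling,saha2021dueling}, a comparison reflects the current round only.

FTRL on noisy totals also appears in private learning \citep{kairouz2021practical}, and errors that telescope over time underlie error feedback in optimization \citep{stich2020error}. The log barrier and its stability are well known in bandits \citep{foster2016learning,wei2018adaptive}, including with delays \citep{hoeven2023unified}.

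Our lower bounds use blocks with random signs, as in delayed prediction \citep{weinberger2002delayed}. We subtract from each sign its posterior mean, much as the insider does in Kyle's trading model \citep{kyle1985continuous}. An adaptive adversary also conceals losses inside aggregated feedback in \citep{wan2022bounded}, for the composite anonymous model of \citep{cesa2018composite}.

\section{Exponential Weights From Rankings}\label{sec:ewa}
The top action of the ranking in round $t$ has distribution
\[
q_{t,i}=\frac{e^{-L_{t,i}/(\tau t)}}{\sum_{j}e^{-L_{t,j}/(\tau t)}}.
\]
This is already an Exponential Weights distribution, with a learning rate $1/(\tau t)$ that may be too small. We raise the rate by a factor $\beta\geq1$ through the map
\[
P_i(q)\triangleq\frac{q_i^\beta}{\sum_j q_j^\beta}.
\]
Algorithm \ref{alg:ewa} applies $P$ to an empirical version $q^{\mathrm e}_t$ of $q_{t-1}$. Equivalently, it runs Exponential Weights on the estimated total $-\tau(t-1)\ln q^{\mathrm e}_t$, which overrides all earlier estimates.

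\begin{algorithm}[ht]
\caption{\label{alg:ewa}Exponential Weights from rankings}
\begin{algorithmic}[1]
\Parameters{$w\in\mathbb N$; $\beta\geq1$.}
\For{$t=1$ \textbf{to} $T$}
\State Let $q^{\mathrm e}_t$ be the empirical distribution of the last $w$ top actions (uniform if $t\leq w$).
\State Play $a_t\sim P(q^{\mathrm e}_t)$ and observe a ranking.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Let $q_0$ be uniform. The decomposition of \citep{baron2024evolving} reads
\begin{equation}\label{eq:full-split}
R(T)=\underbrace{\E\left[\sum_{t=1}^T\left(P(q^{\mathrm e}_t)-P(q_{t-1})\right)\cdot\ell_t\right]}_{\text{observation drift}}
+\underbrace{\E\left[\max_a\sum_{t=1}^T\left(P(q_{t-1})\cdot\ell_t-\ell_{t,a}\right)\right]}_{\text{auxiliary regret}}.
\end{equation}
The second term is the regret of Exponential Weights with a decreasing learning rate.

\begin{lemma}\label{lem:full-aux}
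The auxiliary regret in Eq.\ (\ref{eq:full-split}) is at most $\frac{\tau T\ln K}{\beta}+\frac{\beta(1+\ln T)}{\tau}$.
\end{lemma}

The drift accounts for the sampling error of the window and for its lag.

\begin{lemma}\label{lem:full-drift}
The observation drift in Eq.\ (\ref{eq:full-split}) is at most
\[
2w+2\beta K\left(T\sqrt{\frac Kw}+\frac{8w(1+\ln T)}{\tau}\right).
\]
If $w=\beta=1$, it is zero.
\end{lemma}

For $\tau<T^{-1/4}$ we take $w=\beta=1$. For $T^{-1/4}\leq\tau\leq\sqrt T$ we take $w=\lceil(\tau T)^{2/3}\rceil$ and $\beta=\tau^{2/3}T^{1/6}\geq1$. The two lemmas then give the following bound, which is trivial for larger $\tau$.

\begin{theorem}\label{thm:full}
For fixed $K$ and any $\tau>0$, Algorithm \ref{alg:ewa} with these parameters satisfies
\[
R(T)=\widetilde O\left(\frac1\tau+\min\left\{\tau T,\ \tau^{1/3}T^{5/6}\right\}\right).
\]
\end{theorem}

\section{FTRL With Evolving Totals}\label{sec:ftrl}
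We first set the rankings aside. Suppose that after round $t$ the agent receives an arbitrary estimate $S^{\mathrm e}_t\in\mathbb R^K$ of $S_t$, with $S^{\mathrm e}_{t,K}=0$. We measure these estimates by their \emph{inaccuracy}
\[
D\triangleq\max_{t\leq T}\left\|S^{\mathrm e}_t-S_t\right\|_\infty,
\]
which may be random. Section \ref{sec:window} builds such estimates from rankings.

Algorithm \ref{alg:ftrl} uses FTRL with the log barrier,
\begin{equation}\label{eq:ftrl}
p(L)\triangleq\argmin_{p\in\Delta_K}\left(p\cdot L-\frac1\eta\sum_{i\in[K]}\ln p_i\right),
\end{equation}
and mixes it with some exploration, half of which is reserved for the reference action.

\paragraph{Loss estimates}
The estimate $S^{\mathrm e}_{t,i}$ may jump by $2D$ in one round, whereas $S_{t,i}$ moves by at most $x_{t,i}$. We keep a \emph{tracker} $\widetilde S_{t,i}$ that follows the estimate under the same speed limit, and treat its increments as observed losses. A single increment may be unrelated to the true loss, but its error is paid back by later increments.

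\begin{algorithm}[ht]
\caption{\label{alg:ftrl}FTRL with evolving totals}
\begin{algorithmic}[1]
\Parameters{$\eta,\gamma\in(0,\frac14]$.}
\Init{$\widehat L_0\gets0$ and $\widetilde S_0\gets0$.}
\For{$t=1$ \textbf{to} $T$}
\State Set $p_t=p(\widehat L_{t-1})$ and $\pi_t=(1-2\gamma)p_t+\frac\gamma K\mathbf 1+\gamma\e_K$.
\State Propose $m$ independent draws from $\pi_t$ and obtain $S^{\mathrm e}_t$.
\State For each $i$, let $\widetilde S_{t,i}$ be the point of $[\widetilde S_{t-1,i}-x_{t,i},\,\widetilde S_{t-1,i}+x_{t,i}]$ closest to $S^{\mathrm e}_{t,i}$.
\State Set $\hat\ell_{t,i}=(\widetilde S_{t,i}-\widetilde S_{t-1,i})/\pi_{t,i}$ for each $i$, and $\widehat L_t=\widehat L_{t-1}+\hat\ell_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\subsubsection{Drift terms}
Let $\xi_t=\widetilde S_t-S_t$ be the tracking error. By construction,
\[
\hat\ell_{t,i}=\frac{x_{t,i}\ell_{t,i}+\xi_{t,i}-\xi_{t-1,i}}{\pi_{t,i}}
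\qquad\text{and}\qquad
\sum_{t=1}^T\pi_t\cdot\hat\ell_t=\sum_{t=1}^Tx_t\cdot\ell_t+\sum_{i\in[K]}\xi_{T,i}.
\]
The regret against an action $a$ therefore equals
\begin{equation}\label{eq:split}
\underbrace{\sum_{t=1}^T(\pi_t-\e_a)\cdot\hat\ell_t}_{\text{auxiliary regret}}
+\underbrace{\sum_{t=1}^T\left(\frac{x_{t,a}}{\pi_{t,a}}-1\right)\ell_{t,a}}_{H_1}
+\underbrace{\sum_{t=1}^T\frac{\xi_{t,a}-\xi_{t-1,a}}{\pi_{t,a}}-\sum_{i\in[K]}\xi_{T,i}}_{H_2}.
\end{equation}
Here $H_1$ is a sampling error and $H_2$ is the observation drift. The sum in $H_2$ would telescope if the weight $1/\pi_{t,a}$ were constant. Under the log barrier, this weight changes by only $O(\eta)$ per round on average, however small $\pi_{t,a}$ is.

\subsubsection{Bounds}
All the randomness is handled by a single event.

\begin{lemma}\label{lem:event}
Let $\chi_t=\sum_{i<K}p_{t,i}x_{t,i}/\|p_t\|_2^2$. With probability at least $1-(2K+1)e^{-\gamma^4T/(2K^2)}$, for all $a\in[K]$,
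\[
H_1\leq\gamma T,\qquad\sum_{t=1}^T\frac{x_{t,a}}{\pi_{t,a}}\leq2T,\qquad\sum_{t=1}^T\chi_t\leq2T.
\]
\end{lemma}

\begin{lemma}\label{lem:aux}
On the event of Lemma \ref{lem:event}, the auxiliary regret in Eq.\ (\ref{eq:split}) is at most $4+\frac{K\ln T}{\eta}+8\eta T+8\gamma T$.
\end{lemma}

\begin{lemma}\label{lem:drift}
On the event of Lemma \ref{lem:event}, $H_2\leq\left(\frac{2K}{\gamma}+36\eta T\right)D$.
\end{lemma}

Adding the three terms gives a guarantee for any source of evolving totals.

\begin{theorem}\label{thm:totals}
With probability at least $1-(2K+1)e^{-\gamma^4T/(2K^2)}$, Algorithm \ref{alg:ftrl} satisfies
\[
\Reg(T)\leq4+\frac{K\ln T}{\eta}+8\eta T+9\gamma T+\left(\frac{2K}{\gamma}+36\eta T\right)D.
\]
\end{theorem}

\subsection{Windowing technique}\label{sec:window}
Call round $t$ a \emph{record} of $i<K$ if the first item drawn is $i$ and the second is $K$. Its \emph{outcome} is $1$ if the first item is ranked above the second, and $0$ otherwise. A ranking can be generated by sorting independent exponential variables with rates $e^{-v_i/\tau}$. Hence, whatever the rest of the slate is, the outcome has mean $f(A_{t,i})$, where
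\[
f(z)\triangleq\frac1{1+e^{z/\tau}}.
\]
Algorithm \ref{alg:window} inverts this relation. Its windows are measured in records, so a rarely proposed action has a long window. This does no harm, because an average moves only when its action is proposed.

\begin{algorithm}[ht]
\caption{\label{alg:window}Windowing wrapper}
\begin{algorithmic}[1]
\Parameters{$M\in\mathbb N$; an instance of Algorithm \ref{alg:ftrl}.}
\For{$t=1$ \textbf{to} $T$}
\State Propose the slate of Algorithm \ref{alg:ftrl}, observe its ranking, and set $S^{\mathrm e}_t\gets0$.
\For{each $i<K$ with at least $M$ records}
\State Let $\bar Y$ be the mean outcome of its last $M$ records.
\State Clip $f^{-1}(\bar Y)=\tau\ln\frac{1-\bar Y}{\bar Y}$ to $[-1,1]$, and multiply by $N_{t,i}$ to get $S^{\mathrm e}_{t,i}$.
\EndFor
\State Pass $S^{\mathrm e}_t$ to Algorithm \ref{alg:ftrl}.
\EndFor
\end{algorithmic}
\end{algorithm}

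\begin{lemma}\label{lem:window}
Let $\delta\in(0,1)$, $\iota=\ln(8KT^2/\delta)$ and $M\geq64V\iota$. With probability at least $1-\delta/2$,
\[
D\leq\frac{10M}{\gamma}+8T\sqrt{\frac{V\iota}{M}}.
\]
\end{lemma}

We can now answer the question of \citep{liu2026ranking}.

\begin{corollary}\label{cor:main}
Let $\gamma=(K^3V\iota/T)^{1/7}$, $\eta=K/(\gamma T)$ and $M=\lceil64\gamma^3T/K\rceil$. If $\gamma\leq\frac14$, then with probability at least $1-\delta$, Algorithm \ref{alg:window} satisfies
\[
\Reg(T)=O(\gamma T\ln T)=\widetilde O\left(K^{3/7}V^{1/7}T^{6/7}\right).
\]
If $\gamma>\frac14$, every algorithm satisfies this bound.
\end{corollary}
\begin{proof}
For $k\leq7$ we have $\gamma^kT\geq K^3V\iota$. This gives $\eta\leq\frac14$, $M\geq64V\iota$ and $\gamma^4T\geq2K^2\iota$. Thus Theorem \ref{thm:totals} and Lemma \ref{lem:window} each fail with probability at most $\delta/2$. The lemma gives $D=O(\gamma^2T/K)$, and then every term in the theorem is $O(\gamma T\ln T)$.
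\end{proof}

Taking $\delta=1/T$ bounds $R(T)$ as well. The proofs remain valid if the adversary also sees all past rankings.

\section{Lower Bounds}\label{sec:lower}
Fix an agent. We reserve $n$ consecutive blocks of $B$ rounds, and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. For a round $t$ in block $j$, let
\[
G_t=(\sigma_1,\dots,\sigma_{j-1},x_1,\dots,x_{t-1})\qquad\text{and}\qquad\mu_t=\E[\sigma_j\mid G_t].
\]
The adversary plays
\begin{equation}\label{eq:adversary}
\ell_t=c_t+(\sigma_j-\mu_t)h_t,
\end{equation}
where the vectors $c_t$ and $h_t$ are functions of $G_t$. Outside the blocks it plays $\ell_t=c_t$. The definition is a valid recursion, since $\mu_t$ depends only on the adversary's rules for earlier rounds.

Subtracting $\mu_t$ prevents the agent from profiting from what it learns about $\sigma_j$. If it learns little, the perturbation still survives, and the best action in hindsight gains from it. Let $I_j$ be the mutual information between $\sigma_j$ and all choices and rankings up to the end of block $j$, given $\sigma_1,\dots,\sigma_{j-1}$. With sums over the rounds in the blocks, set
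\[
X_i=\sum_t(\sigma_j-\mu_t)h_{t,i}\qquad\text{and}\qquad X=\sum_t(\sigma_j-\mu_t)\,x_t\cdot h_t.
\]

\begin{lemma}\label{lem:signs}
Suppose $\|h_t\|_\infty\leq2\theta$ for all $t$. Then $\E[X_i]=0$ and $|\E[X]|\leq2\theta n\sqrt B$. If in addition
\[
B\geq2^{28}n,\qquad\frac1n\sum_jI_j\leq\frac18,\qquad\frac1{nB}\sum_t\E\left|h_{t,1}-h_{t,2}-\theta\right|\leq\frac\theta8,
\]
then $\E\left[X-\min\{X_1,X_2\}\right]\geq2^{-13}\theta B\sqrt n$.
\end{lemma}

With full information and constant $\tau$, a perturbation of constant size stays hidden for about $T^{2/3}$ rounds.

\begin{theorem}\label{thm:full-lower}
Fix $K\geq2$. For all sufficiently large $T$ and all $\tau>0$, every full-information agent has an adversary with
\[
R(T)=\Omega\left(\min\left\{T,\ \tau T,\ \tau^{1/3}T^{5/6}\right\}\right).
\]
\end{theorem}

In the bandit setting it can stay hidden for longer. We make two actions much better than the reference, and induce the agent to propose them at different rates. Different changes to their losses can then produce the \emph{same} change to their averages. Comparing the two reveals almost nothing, so the agent must pay for comparisons with a bad action.

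\begin{theorem}\label{thm:bandit-lower}
Fix $K\geq3$ and $m\geq2$. For all sufficiently large $T$ and all $\tau>0$, every bandit agent has an adversary with
\[
R(T)=\Omega\left(\frac{\tau}{1+\tau}\min\left\{T,\ V^{1/7}T^{6/7}\right\}\right).
\]
\end{theorem}

The same construction explains the role of the reference action.

\begin{theorem}\label{thm:no-reference}
Fix $m$ and $\tau$, and consider the bandit setting without the requirement $\ell_{t,K}=0$.
\begin{enumerate}
\item[(a)] Already for $K=2$, every agent has an adaptive adversary with $R(T)=\Omega(T)$.
\item[(b)] For every fixed $K$, some agent has $R(T)=\widetilde O(T^{9/10})$ on every loss sequence chosen in advance.
\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:apps}
\subsection{The critical temperature}
At a low temperature, rankings are nearly deterministic and do not reveal how far apart two averages are. Our bounds show where this begins to matter. For $\tau=c/\ln T$ we have $V=\Theta(T^{1/c})$, so Corollary \ref{cor:main} and Theorem \ref{thm:bandit-lower} give the following.

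\begin{corollary}
Fix $K\geq3$, $m\geq2$ and $c>0$. At temperature $\tau=c/\ln T$, the minimax bandit regret is
\[
\widetilde\Theta\left(T^{\min\left\{1,\ \frac67+\frac1{7c}\right\}}\right).
\]
In particular, its exponent is less than one exactly when $c>1$.
\end{corollary}

\subsection{Equilibria from rankings}
Consider a finite game with losses in $[-1,1]$, where each player has an action of loss zero against every profile. The game is played repeatedly using slates. A player's loss vector in round $t$ lists the expected loss of each action when the opponents draw independently from their current slates.

For each player, the others form an adaptive adversary. Moreover, the gain from a fixed deviation under the time average of the product of the players' $x_t$ is at most that player's $\Reg(T)/T$. Corollary \ref{cor:main} and a union bound give:

\begin{corollary}
Suppose $J$ players, each with at most $K$ actions, run Algorithm \ref{alg:window} as in Corollary \ref{cor:main}. With probability at least $1-J\delta$, their time-averaged play is an $\widetilde O\left((K^3V/T)^{1/7}\right)$-approximate coarse correlated equilibrium.
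\end{corollary}

\section{Discussion}
Rankings of running averages suffice for sublinear regret on arbitrary losses, although they reveal almost nothing about any single loss. It is enough that errors in the totals keep being corrected, and the corrections need not say which rounds were wrong.

Some cases remain unresolved. Our lower bounds use adaptive adversaries, and the rates against oblivious ones may be smaller. We have not matched the dependence on $K$. We also do not determine the bandit rate for $K=2$ with a reference action, or the full-information rate for $\tau<T^{-1/2}$.

\begin{thebibliography}{99}
\bibitem{auer2002nonstochastic} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem{baron2024evolving} Y.~Bar-On and Y.~Mansour. Non-stochastic bandits with evolving observations. arXiv preprint, 2024.
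\bibitem{cesa2018composite} N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Nonstochastic bandits with composite anonymous feedback. In \emph{COLT}, 2018.
\bibitem{cesa2006prediction} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{foster2016learning} D.~J. Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Learning in games: Robustness of fast convergence. In \emph{NeurIPS}, 2016.
\bibitem{hoeven2023unified} D.~van der Hoeven, L.~Zierahn, T.~Lancewicki, A.~Rosenberg, and N.~Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. In \emph{COLT}, 2023.
\bibitem{kairouz2021practical} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. In \emph{ICML}, 2021.
\bibitem{kyle1985continuous} A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 1985.
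\bibitem{liu2026ranking} M.~Liu, Y.~Chen, Z.~Fan, G.~Farina, A.~Ozdaglar, and K.~Zhang. Online learning and equilibrium computation with ranking feedback. In \emph{ICLR}, 2026.
\bibitem{maran2024ranking} D.~Maran, F.~Bacchiocchi, F.~E. Stradi, M.~Castiglioni, N.~Gatti, and M.~Restelli. Bandits with ranking feedback. In \emph{NeurIPS}, 2024.
\bibitem{saha2021dueling} A.~Saha, T.~Koren, and Y.~Mansour. Adversarial dueling bandits. In \emph{ICML}, 2021.
\bibitem{stich2020error} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{Journal of Machine Learning Research}, 2020.
\bibitem{wan2022bounded} Z.~Wan, X.~Sun, and J.~Zhang. Bounded memory adversarial bandits with composite anonymous delayed feedback. arXiv:2204.12764, 2022.
\bibitem{wei2018adaptive} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.
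\bibitem{weinberger2002delayed} M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 2002.
\bibitem{yue2012dueling} Y.~Yue, J.~Broder, R.~Kleinberg, and T.~Joachims. The $K$-armed dueling bandits problem. \emph{Journal of Computer and System Sciences}, 2012.
\end{thebibliography}

\appendix
\section{Deferred proofs from Section \ref{sec:ewa}}
\begin{proof}[Proof of Lemma \ref{lem:full-aux}]
This is the usual potential argument \citep{cesa2006prediction}. Let $\eta_t=\beta/(\tau\max\{1,t-1\})$, so that $P_i(q_{t-1})\propto e^{-\eta_tL_{t-1,i}}$. Let $\Psi_\eta(L)=-\frac1\eta\ln\left(\frac1K\sum_ie^{-\eta L_i}\right)$. By Hoeffding's lemma,
\[
P(q_{t-1})\cdot\ell_t\leq\Psi_{\eta_t}(L_t)-\Psi_{\eta_t}(L_{t-1})+\frac{\eta_t}2.
\]
By the power mean inequality, $\Psi_\eta(L)$ is nonincreasing in $\eta$, so $\Psi_{\eta_t}(L_t)\leq\Psi_{\eta_{t+1}}(L_t)$. Summing over $t$, for every $a$,
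\[
\sum_{t=1}^TP(q_{t-1})\cdot\ell_t\leq\Psi_{\eta_T}(L_T)+\sum_{t=1}^T\frac{\eta_t}2\leq L_{T,a}+\frac{\tau T\ln K}{\beta}+\frac{\beta(1+\ln T)}{\tau}.\qedhere
\]
\end{proof}

For the drift we use Lemma 2 of \citep{baron2024evolving}, written in terms of the $\ell_1$ distance.

\begin{fact}\label{fact:drift}
If $q,q'\in\Delta_K$ satisfy $q_i\propto e^{-\eta L_i}$ and $q'_i\propto e^{-\eta L'_i}$, then $\|q-q'\|_1\leq4\eta\|L-L'\|_\infty$.
\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:full-drift}]
The derivative of $P$ at $q\in\Delta_K$ in a direction $z$ has $\ell_1$ norm at most
\[
2\beta\,\frac{\sum_iq_i^{\beta-1}|z_i|}{\sum_iq_i^\beta}\leq\frac{2\beta\|z\|_1}{\max_iq_i}\leq2\beta K\|z\|_1.
\]
So round $t$ contributes at most $2\beta K\,\E\|q^{\mathrm e}_t-q_{t-1}\|_1$. Each of the first $w$ rounds also contributes at most $2$.

For $t>w$, let $\bar q_t=\frac1w\sum_{s=t-w}^{t-1}q_s$. Then $q^{\mathrm e}_t-\bar q_t$ is an average of $w$ martingale differences, each with expected squared Euclidean norm at most $1$. Hence $\E\|q^{\mathrm e}_t-\bar q_t\|_1\leq\sqrt{K/w}$. For $s$ in the window,
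\[
(t-1)\left\|\frac{L_{t-1}}{t-1}-\frac{L_s}s\right\|_\infty=\left\|L_{t-1}-L_s-(t-1-s)\frac{L_s}s\right\|_\infty\leq2w.
\]
Fact \ref{fact:drift} gives $\|\bar q_t-q_{t-1}\|_1\leq\frac{8w}{\tau(t-1)}$, and summing over $t$ proves the first claim.

If $w=\beta=1$ and $t\geq2$, then $a_t$ is the top action of round $t-1$. Condition on the adversary's randomness and on $a_1,\dots,a_{t-1}$. This fixes $\ell_1,\dots,\ell_t$ and leaves $a_t$ with distribution $q_{t-1}$. So round $t$ contributes zero, as does round $1$.
\end{proof}

\section{Deferred proofs from Section \ref{sec:ftrl}}
\subsection{Preliminaries}
The speed limit and the inequality $\pi_{t,i}\geq p_{t,i}/2$ give
\begin{equation}\label{eq:size}
|\hat\ell_{t,i}|\leq\frac{x_{t,i}}{\pi_{t,i}},\qquad p_{t,i}|\hat\ell_{t,i}|\leq2x_{t,i},\qquad\hat\ell_{t,K}=0.
\end{equation}

\begin{lemma}\label{lem:stable}
For all $t$ and $a$,
\[
(p_t-p_{t+1})\cdot\hat\ell_t\leq8\eta\qquad\text{and}\qquad\left|\frac1{p_{t+1,a}}-\frac1{p_{t,a}}\right|\leq\eta\left(\frac{x_{t,a}}{\pi_{t,a}}+8\chi_t\right).
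\]
\end{lemma}
\begin{proof}
Write $p=p_t$, $p'=p_{t+1}$, $z=\hat\ell_t$ and $w_i=p_ip'_i$. By the optimality conditions of Eq.\ (\ref{eq:ftrl}), there is a scalar $\nu$ with
\begin{equation}\label{eq:kkt}
\frac1{p'_i}-\frac1{p_i}=\eta(z_i-\nu),\qquad\text{that is,}\qquad p_i-p'_i=\eta w_i(z_i-\nu).
\end{equation}
Summing over $i$ shows that $\nu=\sum_iw_iz_i/\sum_iw_i$. Consequently,
\begin{equation}\label{eq:variance}
\sum_iw_i(z_i-\nu)z_i=\sum_iw_i(z_i-\nu)^2\leq\sum_iw_iz_i^2.
\end{equation}

Let $u_i=p_i/p'_i-1=\eta p_i(z_i-\nu)>-1$, so that $w_i=p_i^2/(1+u_i)$. By Eq.\ (\ref{eq:size}), $\sum_i(p_iz_i)^2\leq4$. Multiplying the inequality in Eq.\ (\ref{eq:variance}) by $\eta^2$ gives
\[
\sum_i\frac{u_i^2}{1+u_i}\leq\frac{4\eta^2}{1+\min_iu_i}.
\]
Keeping only the term of the smallest $u_i$ shows that $|\min_iu_i|\leq2\eta\leq\frac12$. The right-hand side is then at most $\frac12$, which forces $u_i\leq1$ for all $i$. Thus $\frac12p_i^2\leq w_i\leq2p_i^2$.

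Eqs.\ (\ref{eq:kkt}) and (\ref{eq:variance}) now give $(p-p')\cdot z\leq2\eta\sum_i(p_iz_i)^2\leq8\eta$. Also, Eq.\ (\ref{eq:size}) gives $|\nu|\leq4\sum_ip_i^2|z_i|/\|p\|_2^2\leq8\chi_t$. Substituting this in Eq.\ (\ref{eq:kkt}) proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
Given the past and $\ell_t$, the mean of $x_t$ is $\pi_t$. So $x_{t,a}/\pi_{t,a}\in[0,K/\gamma]$ has conditional mean $1$. Since $\|p_t\|_2^2\geq1/K$, we have $\chi_t\in[0,\sqrt K]$, and its conditional mean is at most
\[
(1-2\gamma)+\frac{\gamma}{K\|p_t\|_2^2}\leq1.
\]
After centering, each of the $2K+1$ sums is a martingale with increments bounded by $K/\gamma$. By Azuma's inequality, it exceeds $\gamma T$ with probability at most $e^{-\gamma^4T/(2K^2)}$.
\end{proof}

\subsection{Auxiliary regret bound}
\begin{proof}[Proof of Lemma \ref{lem:aux}]
On the event, Eq.\ (\ref{eq:size}) gives $\|\widehat L_T\|_\infty\leq2T$. Let $y=(1-\frac1T)\e_a+\frac1{KT}\mathbf1$. The be-the-leader inequality \citep[Lemma 3.1]{cesa2006prediction}, with the regularizer as the loss of round zero, gives
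\[
\sum_{t=1}^T(p_{t+1}-y)\cdot\hat\ell_t\leq\frac1\eta\sum_i\ln\frac{p_{1,i}}{y_i}\leq\frac{K\ln T}{\eta}.
\]
Also $(y-\e_a)\cdot\widehat L_T\leq4$. Together with Lemma \ref{lem:stable},
\[
\sum_{t=1}^T(p_t-\e_a)\cdot\hat\ell_t\leq4+\frac{K\ln T}{\eta}+8\eta T.
\]
Finally, $\pi_t-\e_a=(1-2\gamma)(p_t-\e_a)+2\gamma(u-\e_a)$ for a fixed $u\in\Delta_K$, and $(u-\e_a)\cdot\widehat L_T\leq4T$.
\end{proof}

\subsection{Drift bound}
\begin{proof}[Proof of Lemma \ref{lem:drift}]
We first show by induction that $|\xi_{t,i}|\leq D$, starting from $\xi_0=0$. The interval in Algorithm \ref{alg:ftrl} contains the point $\widetilde S_{t-1,i}+x_{t,i}\ell_{t,i}=S_{t,i}+\xi_{t-1,i}$. Hence $\widetilde S_{t,i}$ lies between this point and $S^{\mathrm e}_{t,i}$. Both are within $D$ of $S_{t,i}$, which completes the induction.

Summation by parts now gives
\begin{align*}
H_2&=\frac{\xi_{T,a}}{\pi_{T,a}}-\sum_i\xi_{T,i}+\sum_{t<T}\xi_{t,a}\left(\frac1{\pi_{t,a}}-\frac1{\pi_{t+1,a}}\right)\\
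&\leq\frac{2KD}{\gamma}+D\sum_{t<T}\left|\frac1{\pi_{t,a}}-\frac1{\pi_{t+1,a}}\right|.
\end{align*}
Since $\pi_{t,a}\geq(1-2\gamma)p_{t,a}$ and $\gamma\leq\frac14$,
\[
\left|\frac1{\pi_{t,a}}-\frac1{\pi_{t+1,a}}\right|=\frac{(1-2\gamma)|p_{t+1,a}-p_{t,a}|}{\pi_{t,a}\pi_{t+1,a}}\leq2\left|\frac1{p_{t,a}}-\frac1{p_{t+1,a}}\right|.
\]
By Lemmas \ref{lem:stable} and \ref{lem:event}, these terms sum to at most $2\eta(2T+16T)=36\eta T$.
\end{proof}

\subsection{Windowing bound}
For $s\leq t$ with $N_{s,i}>0$, we have
\begin{equation}\label{eq:move}
N_{t,i}|A_{t,i}-A_{s,i}|=\left|S_{t,i}-S_{s,i}-(N_{t,i}-N_{s,i})A_{s,i}\right|\leq2(N_{t,i}-N_{s,i}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:window}]
\emph{Length of a window.} Fix $i<K$ and an interval of rounds, and let $\Pi$ be the sum of $\pi_{t,i}$ over it. Round $t$ is a record of $i$ with conditional probability at least $\gamma\pi_{t,i}$. Any $Z\in[0,1]$ satisfies $\E e^{Z}\leq e^{2\E Z}$ and $\E e^{-Z}\leq e^{-\E Z/2}$. Apply Markov's inequality to the two resulting supermartingales. Except with probability $2e^{-\iota}$, the interval satisfies
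\[
\sum_tx_{t,i}\leq2\Pi+\iota\qquad\text{and}\qquad\#\{\text{records of }i\}\geq\frac{\gamma\Pi}2-\iota.
\]
If it contains at most $M$ records of $i$, it follows that
\begin{equation}\label{eq:length}
\sum_tx_{t,i}\leq\frac{4(M+\iota)}\gamma+\iota\leq\frac{5M}\gamma.
\end{equation}

\emph{Noise in a window.} Fix $i<K$ and $k\leq T$, and consider records number $k,\dots,k+M-1$ of $i$. Whether a round is one of them is determined before its ranking is drawn. If they all occur, let $\bar Y$ be their mean outcome and $\bar f$ the mean of their values $f(A_{s,i})$. By concavity, the conditional variances of the outcomes average to at most $v=\bar f(1-\bar f)$. Moreover, $v\geq f(1)f(-1)\geq e^{-1/\tau}/4$.

Set $\lambda=2\sqrt{e^{1/\tau}\iota/M}\leq\frac14$. The exponential supermartingale given by $e^z\leq1+z+z^2$, for $|z|\leq1$, shows that except with probability $2e^{-\iota}$,
\[
|\bar Y-\bar f|\leq\lambda v+\frac{\iota}{\lambda M}\leq2\lambda\bar f(1-\bar f).
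\]
Since $|\ln(1+z)|\leq2|z|$ for $|z|\leq\frac12$, this implies
\begin{equation}\label{eq:noise}
\left|f^{-1}(\bar Y)-f^{-1}(\bar f)\right|\leq\tau\left|\ln\frac{\bar Y}{\bar f}\right|+\tau\left|\ln\frac{1-\bar Y}{1-\bar f}\right|\leq4\tau\lambda\leq8\sqrt{\frac{V\iota}M}.
\end{equation}

\emph{Conclusion.} All these events hold except with probability $(2KT^2+2KT)e^{-\iota}\leq\delta/2$. If $i$ has fewer than $M$ records at time $t$, then $|S^{\mathrm e}_{t,i}-S_{t,i}|\leq N_{t,i}\leq5M/\gamma$.

Otherwise, by Eqs.\ (\ref{eq:move}) and (\ref{eq:length}), each of its last $M$ records $s$ satisfies $N_{t,i}|A_{t,i}-A_{s,i}|\leq10M/\gamma$. The number $f^{-1}(\bar f)$ lies between the smallest and largest of these $A_{s,i}$, so it obeys the same bound. It also lies in $[-1,1]$, so clipping preserves Eq.\ (\ref{eq:noise}). The claim follows from $N_{t,i}\leq T$.
\end{proof}

\section{Deferred proofs from Section \ref{sec:lower}}
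\subsection{Hidden signs}
\begin{proof}[Proof of Lemma \ref{lem:signs}]
Since $h_t$ is a function of $G_t$, we have $\E[X_i]=0$. Let $\mu'_t=\E[\sigma_j\mid G_t,x_t]$. Within a block, the differences $\mu'_t-\mu_t$ are the increments of a martingale that starts at $0$ and stays in $[-1,1]$. Their second moments thus sum to at most $1$. By Cauchy--Schwarz,
\[
|\E[X]|=\left|\sum_t\E\left[(\mu'_t-\mu_t)\,x_t\cdot h_t\right]\right|\leq2\theta\sum_t\E|\mu'_t-\mu_t|\leq2\theta n\sqrt B.
\]

Let $g_t=h_{t,1}-h_{t,2}$, and let $Z_j$ be the sum of $(\sigma_j-\mu_t)g_t$ over block $j$. The $Z_j$ are martingale differences with $|Z_j|\leq8\theta B$, and their sum is $Z=X_1-X_2$. Pinsker's inequality and data processing give $\E[\sigma_j\mu_t]=\E[\mu_t^2]\leq2I_j$. Also,
\[
\sigma_j(\sigma_j-\mu_t)g_t\geq\theta(1-\sigma_j\mu_t)-2|g_t-\theta|.
\]
The assumptions therefore yield $\frac1n\sum_j\E[\sigma_jZ_j]\geq\theta B(1-\frac14-\frac14)$, and so
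\[
\E[Z^2]=\sum_j\E[Z_j^2]\geq\frac{n\theta^2B^2}4.
\]
Integrating Azuma's tail bound gives $\E[Z^4]\leq16n^2(8\theta B)^4$. By H\"older's inequality,
\[
\E|Z|\geq\frac{\E[Z^2]^{3/2}}{\E[Z^4]^{1/2}}\geq2^{-11}\theta B\sqrt n.
\]
Finally, $-\E[\min\{X_1,X_2\}]=\frac12\E|Z|$, while $B\geq2^{28}n$ gives $|\E[X]|\leq2^{-13}\theta B\sqrt n$.
\end{proof}

\subsection{Information in a ranking}
Let $t$ be a round in block $j$. Given $G_t$ and $x_t$, the scores equal a known vector plus $\sigma_jd_t$, where
\[
d_t=\frac1t\sum_sh_s\quad\text{(full information)},\qquad d_{t,i}=\frac1{N_{t,i}}\sum_sx_{s,i}h_{s,i}\quad\text{(bandit)}.
\]
The sums run over the rounds $s\leq t$ of the block, and $0/0=0$.

Consider any score vector $v$ on the segment between the two possible ones, and any nonempty subset of the ranked items. Draw an item $i$ from the subset with probability proportional to $e^{-v_i/\tau}$. Let $Q_t$ be the largest variance of $d_{t,i}$ that arises in this way.

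\begin{lemma}\label{lem:info}
If each ranking has $k$ items, then $I_j\leq\frac{2k}{\tau^2}\sum_t\E[Q_t]$, where the sum is over block $j$.
\end{lemma}
\begin{proof}
Apply the chain rule for mutual information. Rounds before the block contribute nothing. Neither does the agent's choice, which is independent of the signs given the earlier choices and rankings. By convexity, ranking $t$ contributes at most the expectation of the larger of the two KL divergences between its laws under $\sigma_j=\pm1$.

A ranking consists of $k$ successive draws. For one draw from a given remaining set, the divergence is the second-order Taylor remainder of $v\mapsto\ln\sum_ie^{-v_i/\tau}$ along a displacement $\pm2d_t$. The second derivative in this direction is $4/\tau^2$ times a variance of $d_{t,i}$. The remainder is thus at most $2Q_t/\tau^2$, and we sum over the $k$ draws.
\end{proof}

\subsection{Full-information lower bound}
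\begin{proof}[Proof of Theorem \ref{thm:full-lower}]
Let $\tau_0=\min\{\tau,\sqrt T/8\}$, and set
\[
B=\left\lceil\max\left\{(\tau_0T)^{2/3},\,2^{14}\sqrt T\right\}\right\rceil,\qquad n=\left\lfloor\frac T{2B}\right\rfloor,\qquad\theta=\frac{\tau_0T}{8\sqrt K B^{3/2}}\leq\frac18.
\]
For large $T$ we have $B\leq T/2$, so $n\geq T/(4B)$. Also $B\geq2^{28}n$. Place the blocks in the last $nB$ rounds, and use $c_t=0$ and $h_t=\theta\e_1$ in Eq.\ (\ref{eq:adversary}).

Then $Q_t\leq(2\theta B/T)^2$, and Lemma \ref{lem:info} gives $I_j\leq8K\theta^2B^3/(\tau T)^2\leq\frac18$. By Lemma \ref{lem:signs},
\[
R(T)\geq\E\left[X-\min\{X_1,X_2\}\right]=\Omega\left(\theta\sqrt{BT}\right)=\Omega\left(\frac{\tau_0T^{3/2}}B\right).
\]
Substituting $B$ and $\tau_0$ gives the claim.
\end{proof}

\subsection{Bandit lower bound}
\begin{proof}[Proof of Theorem \ref{thm:bandit-lower}]
Set $\kappa=\frac1{128m}$, $\alpha=10^{-4}$, $T_1=\lfloor T/3\rfloor$, and
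\[
\theta=\frac\tau{10(1+\tau)},\qquad B=\left\lfloor\kappa\min\{T,V^{2/7}T^{5/7}\}\right\rfloor,\qquad n=\left\lfloor\frac{T_1}B\right\rfloor,\qquad\varepsilon=\frac{2^{-14}\theta B\sqrt n}{T}\leq\theta.
\]
Since $V\geq1$, we have $n/B\to0$ as $T\to\infty$, uniformly in $\tau$. We take $T$ large enough that $nB\geq T/6$, $B\geq2^{28}n$ and $2\theta n\sqrt B\leq\alpha\varepsilon T$. It suffices to show that $R(T)>\alpha\varepsilon T$.

\medskip\noindent\emph{The adversary.}
Actions $3,\dots,K$ always have loss $0$. For $t\leq T_1$, let $c_{t,1}=c_{t,2}=-1+5\theta$. After round $T_1$, rename the first two actions so that $N_{T_1,1}\geq N_{T_1,2}$. From then on,
\[
c_{t,1}=-1+5\theta\qquad\text{and}\qquad c_{t,2}=-1+5\theta-\varepsilon.
\]
The blocks start after round $2T_1$. Let $\mathcal E$ be the event that $N_{2T_1,1},N_{2T_1,2}\geq T/8$. If $\mathcal E$ fails, set $h_t=0$ throughout. Otherwise, for $i\in\{1,2\}$, let $r_{t,i}=\E[x_{t,i}/N_{t,i}\mid G_t]$ and
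\[
b_{t,2}=\frac{\theta\,r_{t,1}}{r_{t,1}+r_{t,2}},\qquad b_{t,1}=\theta-b_{t,2},\qquad h_{t,i}=d_{t-1,i}+b_{t,i}.
\]
Here $0/0=0$, and $d_{t-1}$ is read as $0$ in the first round of a block.

On $\mathcal E$, the definition of $d_t$ gives $d_{t,i}=d_{t-1,i}+x_{t,i}b_{t,i}/N_{t,i}$. These increments lie in $[0,8\theta/T]$. Their conditional means agree for the two actions, because $r_{t,1}b_{t,1}=r_{t,2}b_{t,2}$. So $d_{t,1}-d_{t,2}$ is a martingale within each block, and
\begin{equation}\label{eq:d}
0\leq d_{t,i}\leq\frac{8\theta B}T\leq\theta,\qquad\E\left[(d_{t,1}-d_{t,2})^2\right]\leq\frac{64\theta^2B}{T^2}.
\end{equation}
In particular $\|h_t\|_\infty\leq2\theta$. The losses of actions $1$ and $2$, and hence their averages, lie in $[-1,-1+9\theta]$ for all values of the signs.

\medskip\noindent\emph{Consequences of low regret.}
Assume that $R(T)\leq\alpha\varepsilon T$. Let $U=\sum_{t\leq T}\sum_{i\geq3}x_{t,i}$ and $U'=\sum_{t>T_1}(1-x_{t,2})$. The regret against action $2$ is $W+X-X_2$, where
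\[
W=\sum_{t=1}^T(x_t\cdot c_t-c_{t,2})=(1-5\theta)U+\varepsilon U'\geq0.
\]
The first part of Lemma \ref{lem:signs} gives $\E[W]\leq2\alpha\varepsilon T$. Therefore
\begin{equation}\label{eq:U}
\E[U]\leq4\alpha\varepsilon T\qquad\text{and}\qquad\E[U']\leq2\alpha T.
\end{equation}
If $N_{2T_1,1}<T/8$, then $U\geq T_1-T/4$. If $N_{2T_1,2}<T/8$, then $U'\geq T_1-T/8$. Both bounds exceed $T/20$ for large $T$, so $\Pr[\mathcal E\text{ fails}]\leq120\alpha$ by Markov's inequality.

\medskip\noindent\emph{The two actions are perturbed differently.}
Let $y_t=\E[1-x_{t,2}\mid G_t]$. On $\mathcal E$ we have $r_{t,1}\leq8y_t/T$ and $r_{t,2}\geq(1-y_t)/T$. This gives $b_{t,2}\leq8\theta y_t$, and by Eq.\ (\ref{eq:d}),
\[
|h_{t,1}-h_{t,2}-\theta|\leq2b_{t,2}+|d_{t-1,1}-d_{t-1,2}|\leq16\theta y_t+8\kappa\theta.
\]
Off $\mathcal E$ the left-hand side equals $\theta$. Using Eq.\ (\ref{eq:U}) and $nB\geq T/6$,
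\[
\frac1{nB}\sum_t\E|h_{t,1}-h_{t,2}-\theta|\leq\theta\,(120\alpha+192\alpha+8\kappa)\leq\frac\theta8.
\]

\medskip\noindent\emph{The signs stay hidden.}
Consider a subset of the slate, as in the definition of $Q_t$. If it has no copy of action $1$ or $2$, the variance is zero. Otherwise it has an item of weight at least $e^{(1-9\theta)/\tau}\geq e^{1/\tau}/3$. The copies of actions $i\geq3$ have total weight at most $m\sum_{i\geq3}x_{t,i}$. Bounding the variance by the second moment around $d_{t,1}$,
\[
Q_t\leq(d_{t,1}-d_{t,2})^2+3m\,e^{-1/\tau}d_{t,1}^2\sum_{i\geq3}x_{t,i}.
\]
Lemma \ref{lem:info} and Eq.\ (\ref{eq:d}) now give
\begin{equation}\label{eq:hidden}
\frac1n\sum_jI_j\leq\frac{128m\theta^2B^2}{\tau^2T^2}\left(1+\frac{3m\,e^{-1/\tau}\,\E[U]}n\right)\leq2m\kappa^2+\frac{6m^2B^2\,\E[U]}{VT^2n}.
\end{equation}
By Eq.\ (\ref{eq:U}), $\E[U]/n\leq B/\sqrt n\leq3B^{3/2}/\sqrt T$. The last term is thus at most $18m^2B^{7/2}/(VT^{5/2})\leq18m^2\kappa^{7/2}$, and the whole bound is below $\frac18$.

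\medskip\noindent\emph{Conclusion.}
All the conditions of Lemma \ref{lem:signs} hold. The unperturbed totals of actions $1$ and $2$ differ by at most $\varepsilon T$, so
\[
R(T)\geq\E\left[W+X-\min\{X_1,X_2\}\right]-\varepsilon T\geq2^{-13}\theta B\sqrt n-\varepsilon T=\varepsilon T.
\]
This contradicts the assumption $R(T)\leq\alpha\varepsilon T$.
\end{proof}

\subsection{Removing the reference action}
\begin{proof}[Proof of Theorem \ref{thm:no-reference}]
(a) Repeat the last proof with only actions $1$ and $2$, and with $B=\lfloor\kappa T\rfloor$. Now $U=0$, so the last term of Eq.\ (\ref{eq:hidden}) vanishes. That term was the only reason for requiring $B\leq\kappa V^{2/7}T^{5/7}$. We get $R(T)>\alpha\varepsilon T=\Omega(T)$.

\medskip\noindent
(b) Let $B=\lceil T^{4/5}\rceil$ and $M=\lceil T^{3/5}\rceil$. To \emph{play} an action is to propose $m$ copies of it. The agent first plays every action $\lceil T^{9/10}\rceil$ times. It then alternates between surveys and blocks, starting with a survey.

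In a survey, for each pair $i\neq j$, it proposes $M$ slates that begin with $i$ and $j$. By Eq.\ (\ref{eq:move}), the averages move by $O(T^{-3/10})$ during the survey. The first item beats the second with probability $f(A_{t,i}-A_{t,j})$, and $f^{-1}$ is Lipschitz on $f([-2,2])$. Azuma's inequality therefore gives estimates of all differences of averages with error $\rho=\widetilde O(T^{-3/10})$. They are valid at both ends of the survey, with probability at least $1-1/T$ given any past.

In block $b$ the agent plays a single action $a_b$ for $B$ rounds. The mean loss vector $\bar\ell_b$ of the block is fixed in advance. Let $A$ be the averages before the block, and let $A'$ and $N'$ be the averages and counts after it if $a$ is played. Only the average of $a$ moves, so for any $j\neq a$,
\[
\bar\ell_{b,a}-A_1=(A_a-A_1)+\frac{N'_a}B\left((A'_a-A'_j)-(A_a-A_j)\right).
\]
Substitute the estimates of the two adjacent surveys, clip to $[-2,2]$, and call the result $z_{b,a}$. We may regard $z_{b,a}$ as drawn for every $a$, given the past, before $a_b$ is chosen. Then
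\[
\E\left[\max_a\left|z_{b,a}-(\bar\ell_{b,a}-A_1)\right|\right]=O(\rho T/B)=\widetilde O(T^{-1/10}).
\]

Choose $a_b$ by running Exp3 on the rescaled losses $z_b$. For every fixed $a$, it guarantees $\E[\sum_b(z_{b,a_b}-z_{b,a})]=O(\sqrt{T/B})$, even when $z_b$ depends on the past \citep{auer2002nonstochastic}. The shift $A_1$ is common to all actions and cancels. The blocks thus contribute $\widetilde O(\sqrt{BT}+T^{9/10})$ to the regret. The initial plays, the surveys and a last unfinished block take $O(T^{9/10})$ rounds in total.
\end{proof}

\end{document}
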